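# ROBUSTNESS VERSUS SCALE INVARIANCE IN ALGORITHMS FOR NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust interior-point and SQP methods may stop at an infeasible point that is stationary for a measure of constraint violation. Whether such points exist depends on the units of the constraints. We study the cost of removing this dependence, for $m\ge2$ constraints with a bounded and Lipschitz Jacobian. Every scale-invariant algorithm, even a randomized one that uses derivatives of all orders, needs $m^{m/2}$ evaluations to bring the violation below a fixed constant on some problem without infeasible stationary points. Steepest descent needs $O(m)$ evaluations on the same problem. For explicitly given quadratic constraints, the analogous task has no scale-invariant polynomial-time algorithm unless NP = RP. For fixed $m$ and a fixed small feasibility tolerance, we also give algorithms with bounds independent of the number of variables, and lower bounds in high dimension. If the $\ell_2$-infeasibility has no infeasible $\epsilon$-stationary point after an unknown rescaling by factors in $[1,2]$, the evaluation complexity lies between $\Omega(\epsilon^{-(m-1)})$ and $O(\epsilon^{-(m-1)-2^{2-m}})$. If this is known only for some unspecified measure, comparable with the $\ell_2$-infeasibility and satisfying an interior ball condition, the complexity is $\Theta(\epsilon^{-(m+1)})$.

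**Key words.** nonlinear optimization, infeasible stationary point, scale invariance, evaluation complexity, lower bounds

**AMS subject classifications.** 65K05, 68Q17, 90C26, 90C30, 90C51, 90C60

## 1. Introduction.

An algorithm started outside a nonconvex feasible region may never find that region. This paper concerns that difficulty for the program

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le0, \tag{1.1}$$

where $c:\Re^n\to\Re^m$ and $m\ge2$. Neither convexity nor a constraint qualification is assumed.

Wächter and Biegler [20] showed that a large class of line search interior-point methods can stall at an infeasible point of a well-posed problem; see also [5]. Robust methods restrict the places where this can happen. Liu and Sun [16] proved that, under boundedness assumptions, their line search algorithm finds a Karush–Kuhn–Tucker (KKT) point, a feasible point with dependent active gradients, or an infeasible stationary point of the $\ell_2$-infeasibility $\|c(x)_+\|$. Results of the same type hold for SQP methods [3], trust region methods [4], and later interior-point methods [10, 13]. Quantitative versions appear in [2, 7, 15]. In particular, a number of evaluations of order $\epsilon^{-2}$ suffices to become nearly feasible or $\epsilon$-stationary for a given measure of violation.

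Each such guarantee refers to one measure, and the measure depends on the units of the constraints. After elimination of the slack variables, the version of the Wächter–Biegler example solved in [16] is the case $K=1$ of

$$K(1-x^2)\le0,\qquad 2-x\le0. \tag{1.2}$$

On $[-1,1]$ the derivative of $\frac12\|c(x)_+\|^2$ is $-2K^2x(1-x^2)-(2-x)$. For $K=1$ there is no infeasible stationary point. For $K=2$ the derivative is $-3$ at $x=-1$ and $\frac12$ at $x=-\frac12$, so an infeasible local minimizer lies in between. Doubling one constraint thus removes the guarantee of reaching feasibility. By contrast, the ordinary primal-dual Newton step in $x$ and the fraction-to-the-boundary rule are unaffected when constraints, slacks, and multipliers are rescaled consistently. Such invariance is a basic design principle for Newton methods [11].

This raises two questions. Can an algorithm be both robust and scale invariant? Can one algorithm reach feasibility whenever *some* choice of units, or *some* measure, is free of infeasible stationary points? We answer them under the normalization in Assumption 2.1.

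- Scale invariance has an exponential price. On problems that steepest descent solves to a fixed accuracy in $O(m)$ evaluations, every scale-invariant algorithm needs $m^{m/2}$ (Corollary 4.3). Unlike the result of [20], this places no restriction on the steps. For quadratic constraints there is a corresponding hardness result unless NP = RP (Theorem 4.5).
- For fixed $m$ and a fixed feasibility tolerance, unknown units in a bounded range can be handled with $O(\epsilon^{-(m-1)-2^{2-m}})$ evaluations (Theorem 3.4). The exponent cannot be less than $m-1$ (Theorem 4.2). For two constraints the bound is $O(\epsilon^{-2})$, as when the right units are known.
- In the same regime, all regular measures (Definition 2.2) can be handled together with $O(\epsilon^{-(m+1)})$ evaluations, although they form an infinite-dimensional family. This exponent is optimal (Theorems 5.2 and 5.5).

Our algorithms keep a list of points, as do the multidimensional filter method [12] and front methods in multiobjective optimization [14]. The closest complexity results known to us are the hypervolume bounds of order $\epsilon^{-2m}$ in [8, 9]. Those concern Pareto stationarity rather than feasibility under an unknown measure. The volume count in Theorem 5.2 is in their spirit. Hiding a modification in a small region is a classical lower bound device [17]; see [18] for a recent use. Section 5.2 also uses the idea of a randomly rotated chain from Carmon, Duchi, Hinder, and Sidford [6].

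Section 2 fixes the model. Section 3 gives the algorithm for unknown units, and section 4 proves the lower bounds for unknown units and for scale-invariant algorithms. Section 5 treats all regular measures. Section 6 returns to the objective function.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $A(x)=\nabla c(x)\in\Re^{n\times m}$, and $y_+=\max\{y,0\}$. Inequalities, maxima, and the product $\circ$ act on vectors componentwise. The open ball with center $z$ and radius $\varrho$ is $\mathcal B(z,\varrho)$. We write $e=(1,\dots,1)^\top$, and $D$ is always a positive diagonal matrix.

## 2. Measures of infeasibility.

We start at $x=0$ and use the following normalization. For a bounded and Lipschitz Jacobian, it is achieved by multiplying $c$ and $x$ by scalars.

**Assumption 2.1.** *For all $x,x'$ we have $\|A(x)\|\le1$ and $\|A(x)-A(x')\|\le\|x-x'\|$. Moreover, $\|c(0)_+\|\le1$.*

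An *evaluation* at $x$ returns $c(x)$ and $A(x)$. In the lower bounds it may return the whole germ of $c$ at $x$, and hence all derivatives that exist. An algorithm chooses its evaluation points adaptively and may be randomized. It is *scale invariant* if its sequences of evaluation points for $c$ and $Dc$ have the same distribution, for all $c$ and $D$. A point is *$\delta$-feasible* if $\|c(x)_+\|\le\delta$.

**Definition 2.2.** *A measure is a nondecreasing function $\psi:\Re^m\to\Re$ with $\psi(y)=\psi(y_+)$.*

(1) *A unit vector $p$ is a normal of $\psi$ at $y\in\Re^m_+\setminus\{0\}$ if $\psi<\psi(y)$ on $\mathcal B(y-\varrho p,\varrho)$ for some $\varrho>0$.*

(2) *An infeasible point $x$ is $\epsilon$-stationary for $\psi$ if $\|A(x)p\|\le\epsilon$ for some normal $p$ at $c(x)_+$.*

(3) *For $r\in(0,1]$, $\psi$ is $r$-regular if every $y\in\Re^m_+\setminus\{0\}$ has a normal with $\varrho=r\|y\|$, and $\psi(y)\le\psi(y')$ implies $r\|y_+\|\le\|y'_+\|$.*

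Where $\psi$ has a nonzero gradient, its only normal is $\nabla\psi/\|\nabla\psi\|$. The $\ell_2$-infeasibility in the units $D$ is
$$\psi_D(y)=\|Dy_+\|,$$
and its normal is $D^2y/\|D^2y\|$. For $D=I$, part (2) reads $\|A(x)c(x)_+\|\le\epsilon\|c(x)_+\|$, an approximate form of the stationarity used in [16].

Suppose that a measure has an $L$-Lipschitz gradient, $\psi(0)=0$, and $y^\top\nabla\psi(y)\ge\alpha\|y\|^2$ on $\Re^m_+$ with $\alpha>0$. Then it is $(\alpha/L)$-regular. Indeed, the quadratic upper bound gives (1) with $\varrho=\|\nabla\psi(y)\|/L$, and $\alpha\|y_+\|^2\le2\psi(y)\le L\|y_+\|^2$. The definitions are unchanged by strictly increasing transformations of $\psi$. Thus they cover all weighted $\ell_q$ norms of $y_+$ with $2\le q<\infty$, as well as many nonconvex measures.

## 3. The algorithm for unknown units.

Let $d=m-1$. For $w\in[0,4]^d$ put $W=\mathrm{diag}(w,1)$ and
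$$V_w(x)=c(x)_+^\top Wc(x)_+.$$
For $w>0$ and infeasible $x$, put $p_w(x)=Wc(x)_+/\|Wc(x)_+\|$. Up to a common factor, the squares of the scalings $I\preceq D\preceq2I$ have the form $W$ with $w\in[\frac14,4]^d$. Let
$$N=\lceil60/\epsilon\rceil,\qquad t_j=\tfrac14+\tfrac{15j}{4N},\qquad \Gamma=\{t_1,\dots,t_N\}.$$

A separate descent for each $w\in\Gamma^d$ would give the bound $O(\epsilon^{-d-2})$. We instead let the descents share their points, and we order $\Gamma^d$ lexicographically.

**Algorithm 3.1** (the algorithm for unknown units).

*Step 1.* Given $\epsilon,\delta\in(0,1)$, set $\bar x=0$.

*Step 2 (start a sweep).* Let $t=\|c(\bar x)_+\|$. If $t\le\delta$, stop. Otherwise set $S=\{\bar x\}$ and let $w$ be the first point of $\Gamma^d$.

*Step 3.* Let $x$ minimize $V_w$ over $S$, and let $g=A(x)p_w(x)$. If $\|g\|\le\epsilon/2$, go to Step 5.

*Step 4.* Evaluate at $x^+=x-(\epsilon t/128)\,g/\|g\|$ and add $x^+$ to $S$. If $\|c(x^+)_+\|\le t/2$, set $\bar x=x^+$ and go to Step 2. Otherwise go to Step 3.

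*Step 5.* If $w$ is the last point of $\Gamma^d$, stop and return $S$. Otherwise advance $w$ and go to Step 3.

**Lemma 3.2.** *Under Assumption 2.1, Step 4 gives $V_w(x^+)\le V_w(x)-\epsilon^2t^2/2048$. Every $x\in S$ satisfies $\|c(x)_+\|\le4t$.*

*Proof.* Let $G=\|Wc(x)_+\|$ and $\ell=\epsilon t/128$. Since $V_w(x)\le V_w(\bar x)\le4t^2\le4$ and $\|c(x)_+\|>t/2$, we have $t/8\le G\le4$. The function $y\mapsto y_+^\top Wy_+$ has an $8$-Lipschitz gradient. The change in $c$ has norm at most $\ell$ and differs from its linearization by at most $\ell^2/2$. Hence
$$V_w(x^+)-V_w(x)\le-G\epsilon\ell+G\ell^2+4\ell^2\le-\frac{t\epsilon\ell}{8}+8\ell^2=-\frac{\epsilon^2t^2}{2048}.$$
The second claim follows from $V_w(x^+)\le4t^2$ and $W\succeq I/4$. □

The next lemma limits the total decrease along one row of the grid.

**Lemma 3.3.** *Let $4\ge f_0\ge f_1\ge\dots\ge f_N\ge0$ be concave, nondecreasing, $16$-Lipschitz functions on $[0,4]$. Then*
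$$\sum_{j=1}^N(f_{j-1}-f_j)(t_j)\le17\sqrt a,\qquad\text{where } a=\int_0^4(f_0-f_N).$$

*Proof.* For $s\in[0,\frac14]$ let $T(s)=\sum_j(f_{j-1}-f_j)(t_j-s)$. Rearranging the sum gives
$$T(s)=f_0(t_1-s)-f_N(t_N-s)+\sum_{j=1}^{N-1}\big[f_j(t_{j+1}-s)-f_j(t_j-s)\big].$$
Each bracket is nondecreasing in $s$ by concavity. The term $-f_N(t_N-s)$ is also nondecreasing. Thus $T(s)\ge T(0)-16s$.

The functions $f_{j-1}-f_j$ are nonnegative, so $\int_0^\sigma T\le a$ for $0<\sigma\le\frac14$. Therefore $T(0)\le a/\sigma+8\sigma$. The case $a=0$ is trivial. Otherwise $a\le16$ allows the choice $\sigma=\sqrt a/16$. □

**Theorem 3.4.** *Under Assumption 2.1, Algorithm 3.1 stops after at most*
$$C_m\,\epsilon^{-(m-1)-2^{2-m}}\log(2/\delta) \tag{3.1}$$
*evaluations, where $C_m$ depends only on $m$. Either it finds a $\delta$-feasible point, or for every $I\preceq D\preceq2I$ the returned set contains an infeasible $\epsilon$-stationary point of $\psi_D$.*

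*Proof.* There are at most $\lceil\log_2(1/\delta)\rceil$ sweeps. During one sweep, consider
$$\varphi(w)=\min_{x\in S}V_w(x)/t^2,\qquad w\in[0,4]^d.$$
This function is concave and has values in $[0,4]$. By Lemma 3.2 it is nondecreasing and $16$-Lipschitz in each coordinate. It can only decrease as the sweep proceeds. If the sweep ends early, we keep $\varphi$ fixed for the remaining grid points.

For $\omega\in\Gamma^k$, the grid points whose first $k$ coordinates equal $\omega$ are processed consecutively. Let $\Delta_\omega$ be $\varphi$ before this block minus $\varphi$ after it, and put
$$a_k=\sum_{\omega\in\Gamma^k}\int_{[0,4]^{d-k}}\Delta_\omega(\omega,w')\,dw',\qquad 0\le k\le d.$$
Then $a_0\le4^{d+1}$. The block of $\omega$ consists of the successive blocks of $(\omega,t_1),\dots,(\omega,t_N)$. For fixed $w''\in[0,4]^{d-k-1}$, Lemma 3.3 therefore gives
$$\sum_{j=1}^N\Delta_{(\omega,t_j)}(\omega,t_j,w'')\le17\Big(\int_0^4\Delta_\omega(\omega,s,w'')\,ds\Big)^{1/2}.$$
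Sum over $\omega$, integrate over $w''$, and apply the Cauchy–Schwarz inequality. This yields
$$a_{k+1}\le17\,(4^dN^ka_k)^{1/2}.$$
By induction, $a_k=O(N^{k-2+2^{1-k}})$ with constants depending only on $m$. Each execution of Step 4 lowers $\varphi$ at the current grid point by at least $\epsilon^2/2048$. A sweep thus has at most $2048a_d/\epsilon^2$ evaluations, which proves (3.1).

Suppose that the algorithm stops in Step 5. Given $D$, let $w_i^*=D_{ii}^2/D_{mm}^2$, and choose a grid point $w$ with $\|w-w^*\|_\infty\le\epsilon/16$. Some $x\in S$ has $\|A(x)p_w(x)\|\le\epsilon/2$. Since
$$\|p_w(x)-p_{w^*}(x)\|\le8\|w-w^*\|_\infty\le\epsilon/2,$$
this point is $\epsilon$-stationary for $\psi_D$. □

**Corollary 3.5.** *Given $\epsilon,\delta\in(0,1)$ and an integer $l\ge0$, there is a scale-invariant algorithm with the following property. Suppose that Assumption 2.1 holds, $\psi_I$ has no infeasible $\epsilon$-stationary point, and*
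$$s_i:=c_i(0)_++\|\nabla c_i(0)\|\ge2^{-l}\quad\text{for all } i.$$
*Then the algorithm evaluates at a $\delta$-feasible point within $(l+1)^m$ times the bound (3.1), with a larger $C_m$.*

*Proof.* For each $k\in\{0,\dots,l\}^m$, run Algorithm 3.1 on the constraints $2^{-k_i}c_i/s_i$, with tolerances $\epsilon/2$ and $\delta/2$. Replace any constraint with $s_i=0$ by zero. Interleaving these runs gives a scale-invariant algorithm.

Since $2^{-l}\le s_i\le2$, one run treats $D^{-1}c$ with $I\preceq D\preceq2I$. That system satisfies Assumption 2.1 and has no infeasible $(\epsilon/2)$-stationary point of $\psi_D$. Apply Theorem 3.4. □

## 4. The analysis of scale-invariant algorithms.

### 4.1. A lower bound on the number of evaluations.

Let $\bar e=e/\sqrt m$, let $U=e^\perp\subset\Re^m$, and let $P$ be the orthogonal projection onto $U$. Our examples have variables $x=(u,z)\in U\times\Re^N$ and the form
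$$c(u,z)=u+h(u,z)\bar e. \tag{4.1}$$
Then $\|c_+\|\ge\bar e^\top c=h$, and
$$A(x)p=\big(Pp+\pi\nabla_uh,\ \pi\nabla_zh\big),\qquad\pi=\bar e^\top p. \tag{4.2}$$
A unit vector $p$ with a zero component has $\pi^2\le1-1/m$. Hence, for unit vectors,
$$\|Pp\|<1/\sqrt m\ \Longrightarrow\ p\text{ has no zero component}. \tag{4.3}$$

Fix a smooth function $\chi:\Re\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. Fix also a smooth convex function $\gamma$ with $\gamma(s)=0$ for $s\le\frac14$ and $\gamma(s)=4s-2$ for $s\ge\frac34$.

Let $0<\beta\le\frac12$ and $0<\eta\le1/\sqrt m$. Choose a unit vector $\theta\in\Re^N$ and a point $u^*\in U$ with $\|u^*\|_\infty\le\beta/\sqrt m$. Define
$$R=(\eta^2+\|z\|^2)^{1/2},\qquad s=\frac{\theta^\top z+\eta}{R},\qquad h=1+\eta R\Big[1-\chi\Big(\frac{\|u-u^*\|}{80R}\Big)\gamma(s)\Big]. \tag{4.4}$$
Let $D$ be the scaling with smallest diagonal entry $1$ for which $D^2(\bar e+u^*)$ is a multiple of $e$. Its entries are at most $\sqrt{(1+\beta)/(1-\beta)}\le1+2\beta$.

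**Lemma 4.1.** *The system given by (4.1) and (4.4) is smooth and strictly feasible, and $c/C_0$ satisfies Assumption 2.1 for an absolute constant $C_0$. For $c$, the measure $\psi_D$ has no infeasible $(\eta/10)$-stationary point.*

*Proof.* The function $(h-1)/\eta$ is positively homogeneous of degree one in $(u-u^*,z,\eta)$. Where $R=1$, its first two derivatives are bounded by absolute constants. Hence $\|\nabla h\|\le C\eta$ and $\|\nabla^2h\|\le C\eta/R\le C$. Since $s\le\sqrt2$, we have $0\le\gamma\le4$, and so
$$|h-1|\le3\eta R,\qquad\|\nabla_uh\|\le\eta/10.$$
This gives $C_0$. Strict feasibility holds because $h(u^*,t\theta)\to-\infty$ as $t\to\infty$.

Suppose that $x$ is infeasible and that its normal $p$ satisfies $\|A(x)p\|\le\eta/10$. By (4.2), $\|Pp\|\le\eta/5$, so $\pi\ge0.9$. By (4.3), $c(x)>0$. Thus $c(x)$ is a positive multiple of $D^{-2}p$, that is,
$$c(x)=\alpha(\bar e+u^*+v),\qquad v=\mathrm{diag}(e+\sqrt m\,u^*)Pp/\pi,\qquad\|v\|\le\eta/3.$$
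From $h=\alpha(1+\bar e^\top v)$ and $\eta\le\min\{1,R\}$ we obtain $|\alpha-1|\le\frac32(3\eta R+\eta/3)\le5R$. Consequently
$$\|u-u^*\|\le|\alpha-1|\,\|u^*\|+\alpha\eta/3\le5R.$$

The cutoff in (4.4) therefore equals one near $x$. With $\xi=z/R$ and $\nu=\eta/R$, we get
$$\nabla_zh/\eta=(1-\gamma+s\gamma')\xi-\gamma'\theta,\qquad s=\theta^\top\xi+\nu,\qquad\|\xi\|^2+\nu^2=1.$$
If $s\ge\frac34$, this vector is $3\xi-4\theta$, whose norm is at least one. If $s<\frac34$, its norm is at least $\mathrm{dist}(\xi,\Re_+\theta)$, because $1-\gamma+s\gamma'\ge1$ and $\gamma'\ge0$. There are two cases.

- If $\theta^\top\xi\ge0$, the squared distance is $1-\nu^2-(\theta^\top\xi)^2\ge1-s^2\ge\frac7{16}$.
- If $\theta^\top\xi<0$, the distance is $\|\xi\|$. Here $\nu<\frac34+\|\xi\|$, which forces $\|\xi\|>\frac15$.

In every case $\pi\|\nabla_zh\|\ge0.18\eta$. This contradicts (4.2). □

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $0<\beta\le\frac12$ and $0<\epsilon\le\min\{\beta,m^{-1/2}\}/C$. For every algorithm there is a smooth, strictly feasible system satisfying Assumption 2.1, with $n\le Cm\log(1/\epsilon)$, such that*

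(i) *for some $I\preceq D\preceq(1+2\beta)I$, the measure $\psi_D$ has no infeasible $\epsilon$-stationary point;*

(ii) *with probability at least $\frac12$, none of the first $(\beta/(C\epsilon))^{m-1}$ evaluation points is $(1/C)$-feasible.*

*Proof.* Use $c/C_0$ from Lemma 4.1, with $\eta=10C_0\epsilon$ and $N=\lceil128(m-1)\log(1/\eta)\rceil$. Then (i) holds.

Draw $\theta$ uniformly from the unit sphere. Independently, let $u^*=Pv$, where $v$ is uniform in the cube of side $\beta/\sqrt m$ centered at zero. The cube has diameter $\beta$, so the density of $u^*$ on $U$ is at most $\sqrt m(\sqrt m/\beta)^{m-1}$. Below, $C_1$ and $C_2$ are absolute constants.

Let $c^0=u+(1+\eta R)\bar e$. This system does not depend on $(u^*,\theta)$, and $\|c^0_+\|\ge1$ everywhere. We have $c=c^0$ outside the closed set
$$Z=\{(u,z):\|u-u^*\|\le160R,\ s\ge\tfrac14\}.$$
Fix a point $(u,z)$.

- If $R\le8\eta$, membership in $Z$ requires $\|u-u^*\|\le1280\eta$. A ball of radius $\varrho$ in $U$ has volume at most $(C_1\varrho/\sqrt m)^{m-1}$. Thus the probability is at most $(C_2\eta/\beta)^{m-1}$.
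- If $R>8\eta$, membership requires $\theta^\top z\ge\|z\|/8$. For a fixed unit vector $v$ we have $\Pr(\theta^\top v\ge a)\le\exp(-Na^2/2)$ [1, Lemma 2.2]. Thus the probability is at most $\eta^{m-1}$.

Run the algorithm on $c^0/C_0$. By the union bound, with probability at least $\frac12$ its first $(\beta/(C\epsilon))^{m-1}$ points avoid $Z$. On that event it generates the same points on $c/C_0$, and each has violation at least $1/C_0$. Averaging gives a fixed pair $(u^*,\theta)$ for which (ii) holds. □

**Corollary 4.3.** *There is an absolute constant $\delta_0>0$ with the following property. For every $m\ge2$ and every scale-invariant algorithm, there is a smooth system satisfying Assumption 2.1, with $n=O(m\log m)$, such that*

(i) *the $\ell_2$-infeasibility has no infeasible stationary point, and steepest descent finds a $\delta_0$-feasible point in $O(m)$ evaluations;*

(ii) *with probability at least $\frac12$, the algorithm finds no such point in $m^{m/2}$ evaluations.*

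*Proof.* Apply Theorem 4.2 with $\beta=\frac12$ and $\epsilon=1/(4C\sqrt m)$. The number of evaluations in its part (ii) is $(2\sqrt m)^{m-1}\ge m^{m/2}$. The system $Dc/2$ satisfies Assumption 2.1, and the algorithm treats it exactly as it treats $c$. This gives (ii) with $\delta_0=1/(2C)$.

For $Dc/2$, the measure $\psi_I$ has no infeasible $(\epsilon/2)$-stationary point. By Lemma 3.2 with $W=I$, steepest descent halves the violation within $2048/\epsilon^2=O(m)$ steps. □

Before normalization, these examples satisfy $\|\nabla c_i(0)\|\ge\sqrt{1-1/m}-\eta/10>\frac12$. They therefore meet the hypothesis of Corollary 3.5 with an absolute constant $l$. The passage from $c$ to $Dc/2$ works for every $\epsilon$ allowed in Theorem 4.2. Hence, on that class and for small fixed $\delta$, the best exponent of a scale-invariant algorithm lies between $m-1$ and $m-1+2^{2-m}$.

### 4.2. Quadratic constraints.

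The obstruction remains when the algorithm can read the constraints. Let $M$ be an integer $l\times k$ matrix and $b$ an integer vector. Suppose that $Mx=b$ has exactly one solution $x^*\in\{-1,1\}^k$. For $\mu>0$, consider the following equations in $(x,y,t)\in\Re^{2k+1}$:
$$r_1:=y-tx=0,\qquad r_2:=x\circ y-te=0,\qquad r_3:=My-tb=0, \tag{4.5}$$
$$\mu\big[5(1-t)\pm3(x_i-y_i)\big]=0,\qquad i=1,\dots,k. \tag{4.6}$$
Both signs occur in (4.6). We write every equation as two inequalities, so the $\ell_2$-infeasibility is the norm of the residual.

For each $i$, double the equation in (4.6) whose sign is $-x_i^*$. Put
$$\zeta=x-x^*,\qquad\omega=y-tx^*,\qquad E=\|(r_1,r_2,r_3)\|.$$
We use the identity $(5s+3a)^2+4(5s-3a)^2=45(a-s)^2+80s^2$, with $s=1-t$ and $a=x_i^*(x_i-y_i)$. It shows that the infeasibility $v$ of the rescaled system satisfies
$$v^2=E^2+\mu^2\big(45\|\zeta-\omega\|^2+80k(1-t)^2\big). \tag{4.7}$$

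Let $L=k+l+\|M\|+\|b\|$. We write $X\lesssim Y$ if $X\le CL^CY$ for an absolute constant $C$, independent of $\mu$.

**Lemma 4.4.** *If $1/\mu$ is a sufficiently large fixed polynomial in $L$, then $v\lesssim g/\mu^3$ everywhere, where $g=\|\nabla(v^2/2)\|$.*

*Proof.* Let $s\in\{-1,1\}^k$ be a sign vector of $x$. From $t(x\circ x-e)=r_2-x\circ r_1$ we get $|t|\,\|x-s\|_\infty\le E$. Hence
$$\|y-ts\|\lesssim E,\qquad|t|\,\|Ms-b\|\lesssim E. \tag{4.8}$$

(i) Suppose that $\|\zeta\|_\infty\le\frac12$. We have
$$r_1=\omega-t\zeta,\qquad r_2=x^*\circ(\omega+t\zeta)+\zeta\circ\omega,\qquad r_3=M\omega.$$
Thus $r_1+x^*\circ r_2=2\omega+x^*\circ\zeta\circ\omega$, which gives $\|\omega\|\le E$. The derivative of $v^2/2$ along $(\zeta,\omega,0)$ is
$$E^2+r_2^\top(\zeta\circ\omega)+45\mu^2\|\zeta-\omega\|^2\ge\tfrac12E^2+45\mu^2\|\zeta-\omega\|^2.$$
This direction has length at most $2E+\|\zeta-\omega\|$. It follows that $E+\|\zeta-\omega\|\lesssim g/\mu^2$.

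The direction $(0,x^*,1)$ leaves $\zeta$ and $\omega$ fixed. The derivative along it is
$$-r_1^\top\zeta+r_2^\top(x^*\circ\zeta)-80k\mu^2(1-t).$$
Hence $\mu^2|1-t|\lesssim g+E$, and (4.7) gives $v\lesssim g/\mu^3$.

(ii) Suppose that $\|\zeta\|_\infty>\frac12$, and let $Z=\|\zeta\|$. If $s\ne x^*$, then $\|Ms-b\|\ge1$. If $s=x^*$, then $\|x-s\|_\infty>\frac12$. In both cases $|t|\lesssim E$. By (4.5) and (4.8), the vectors $y$, $\omega$, $t\zeta$, and $\zeta\circ y$ all have norm $\lesssim E$.

The residuals in (4.5) are linear in $(y,t)$. Differentiating $v^2/2$ along $(0,y,t)$ thus gives
$$E^2\lesssim gE+\mu^2(Z+E)E.$$
For small $\mu$ this implies $E\lesssim g+\mu^2Z$. Differentiating along $(\zeta,0,0)$ gives
$$-r_1^\top(t\zeta)+r_2^\top(\zeta\circ y)+45\mu^2(\zeta-\omega)^\top\zeta\le gZ.$$
Therefore
$$\mu^2Z^2\lesssim gZ+E^2+\mu^2EZ\lesssim gZ+g^2+\mu^4Z^2.$$
For small $\mu$ the last term is absorbed by the left-hand side. Hence $Z\lesssim g/\mu^2$ and $v\lesssim E+\mu Z\lesssim g/\mu^2$. □

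Consider the following task.

**(Q)** The input is an integer $N$ in unary and a system of at most $N$ quadratic inequalities in at most $N$ variables. The coefficients are rational and bounded by $N$ in absolute value. It is promised that $\psi_I$ has no infeasible $(1/N)$-stationary point. Find a $(1/N)$-feasible point.

In exact arithmetic, steepest descent solves (Q) in polynomially many steps. Indeed, a step of sufficiently small inverse polynomial length $\ell$ lowers the violation by at least $\ell/(2N)$. The iterates therefore stay within distance $2N\|c(0)_+\|$ of the origin, where all derivatives are polynomially bounded.

**Theorem 4.5.** *Suppose that a randomized polynomial-time algorithm solves (Q) with probability at least $\frac12$. Suppose also that, for fixed $N$, its output distribution is unchanged when constraints are multiplied by positive rationals. Then NP = RP.*

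*Proof.* By Valiant and Vazirani [19], NP = RP if the satisfying assignment of a uniquely satisfiable Boolean formula can be found in randomized polynomial time.

Write such a formula with AND and NOT gates. In $0$–$1$ variables, encode $o=a\wedge a'$ by $a+a'=2o+o'$ with a new variable $o'$, and encode $o=\neg a$ by $a+o=1$. Set the output equal to one. This preserves the number of solutions. An affine substitution now gives a system $Mx=b$ as above.

Apply the algorithm to (4.5)–(4.6), which can be written down without knowing $x^*$. By invariance, its output has the same distribution as on the rescaled system. By Lemma 4.4, that system satisfies the promise when $N$ is a sufficiently large polynomial in $L$. So $v\le1/N$ with probability at least $\frac12$. For large enough $N$, (4.7) and (4.8) then give $t\ge\frac12$ and $\|Ms-b\|<1$. Hence $s=x^*$. □

## 5. The algorithm for all regular measures and its optimality.

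### 5.1. The algorithm.

The regular measures have no finite-dimensional parametrization. However, it is enough to work with the $\ell_2$-infeasibility of the shifted systems $c(x)\le z$.

**Algorithm 5.1** (the algorithm for an unknown measure).

*Step 1.* Given $\epsilon,\delta\in(0,1)$ and $r\in(0,1]$, set $S=\{0\}$.

*Step 2.* If $S$ contains a $\delta$-feasible point, stop.

*Step 3.* Look for $x\in S$ with $\|c(x)_+\|\le1/r$ and a unit vector $p$ such that
$$\|A(x)p\|>\epsilon\quad\text{and}\quad\|(c(x')-z)_+\|\ge\varrho\ \text{ for all }x'\in S. \tag{5.1}$$
Here $\varrho$ is the largest integer power of $2$ not exceeding $r\|c(x)_+\|$, and $z=c(x)_+-\varrho p$. If there is no such pair, stop and return $S$.

*Step 4.* Evaluate at $x^+=x-(\epsilon\varrho/2)A(x)p/\|A(x)p\|$, add $x^+$ to $S$, and go to Step 2.

For each $x$, Step 3 is a semialgebraic problem in $m$ unknowns. It requires no evaluation.

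**Theorem 5.2.** *Under Assumption 2.1, Algorithm 5.1 stops after at most*
$$1+3\,(23/r)^m\,\epsilon^{-(m+1)}\log_2\frac4{r\delta}$$
*evaluations. Either it finds a $\delta$-feasible point, or for every $r$-regular measure $\psi$, each minimizer of $\psi(c(\cdot))$ over $S$ is an infeasible $\epsilon$-stationary point of $\psi$.*

*Proof.* Let $d=x^+-x$ and $\ell=\|d\|=\epsilon\varrho/2$. Since $c(x)-z\le\varrho p$ and $\varrho\le1$,
$$\|(c(x^+)-z)_+\|\le\|\varrho p+A(x)^\top d\|+\frac{\ell^2}2\le\varrho-\epsilon\ell+\frac{\ell^2}{\varrho}=(1-a)\varrho,$$
where $a=\epsilon^2/4$. Put $q=\max\{c(x^+),z\}$, so that $\|q-z\|\le(1-a)\varrho$. Associate with this iteration the lens
$$\mathcal B(z,\varrho/2)\cap\mathcal B(q,\varrho/2).$$
It contains a cylinder of length $a\varrho/2$ and radius $(\varrho/2)\sqrt{a/2}$, centered at $(z+q)/2$. It lies in $\mathcal B(0,4\varrho/r)$, because $\|c(x)_+\|<2\varrho/r$.

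Consider a later iteration with the same $\varrho$ and with center $z'$. By (5.1),
$$\|q-z'\|\ge\|(c(x^+)-z')_+\|\ge\varrho.$$
Hence the lenses belonging to one value of $\varrho$ are disjoint. The volume of the unit ball of $\Re^m$ is at most twice that of the unit ball of $\Re^{m-1}$. The number of these lenses is therefore at most
$$2(8/r)^ma^{-1}(a/2)^{-(m-1)/2}\le3(23/r)^m\epsilon^{-(m+1)}.$$
Since $r\delta/2<\varrho\le1$, the bound on evaluations follows.

Suppose that the algorithm stops in Step 3, and let $x$ minimize $\psi(c(\cdot))$ over $S$. Comparison with $0\in S$ gives $\|c(x)_+\|\le1/r$. Let $p$ be the normal supplied by $r$-regularity. Then $\psi<\psi(c(x))$ on $\mathcal B(z,\varrho)$.

If some $x'\in S$ had $\|(c(x')-z)_+\|<\varrho$, then
$$\psi(c(x'))\le\psi(\max\{c(x'),z\})<\psi(c(x)),$$
which is impossible. So the second condition in (5.1) holds, and the first must fail. □

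### 5.2. The matching lower bound.

We construct a problem with about $\epsilon^{-2}$ successive levels. Leaving each level requires a search among about $\epsilon^{-(m-1)}$ positions, and yet a single regular measure has no infeasible $\epsilon$-stationary point.

We keep $U$, $P$, $\bar e$, and $\chi$ from section 4.1. Constants $C$ now depend only on $m$. We choose $B\ge1$ large and $b\in(0,1]$ small, depending only on $m$, and then let $\eta>0$ be small. Put
$$a=\frac1{8\sqrt m},\qquad\tau=b\eta^2,\qquad J=\lceil2/\tau\rceil,\qquad K=\lfloor1/(2\tau)\rfloor.$$
Let $u_1,\dots,u_K\in U$ have norm at most $a$, and let $\Theta\in\Re^{N\times J}$ have orthonormal columns $\theta_j$. Define
$$\gamma_j(u)=\chi\big(\|u-u_j\|/(B\eta)\big)\ \ (j\le K),\qquad\gamma_j=1\ \ (K<j\le J),\qquad\gamma_{J+1}=0.$$
On $\Xi=\{\xi:1\ge\xi_1\ge\dots\ge\xi_J\ge0\}$, with $\xi_0=1$ and $\xi_{J+1}=0$, let
$$W(u,\xi)=\sum_{j=1}^J\big[\xi_j-2\xi_j^2+4\xi_{j+1}(1-\xi_j)+\gamma_j(u)(\xi_{j-1}-\xi_j)^2\big].$$
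For $\zeta\in\Re^N$ set
$$E_0(u,\zeta)=\min_{\xi\in\Xi}\big\{10\|\zeta-\Theta\xi\|^2+W(u,\xi)\big\}. \tag{5.2}$$
Let $\vartheta=C_1\sqrt J$, where $C_1$ is a large absolute constant, and truncate $E_0$ as follows:
$$E=10\|\zeta\|^2-10(\|\zeta\|-2\vartheta)_+^2+\chi(\|\zeta\|/\vartheta)\big(E_0-10\|\zeta\|^2\big).$$

For $0\le k<K$, define $E^{(k)}$ in the same way, but impose $\xi_i=0$ for $i>k$ and replace $\gamma_{k+1}$ by zero. This function involves only those $u_j$ and $\theta_j$ with $j\le k$, and it satisfies $E^{(k)}\ge-k$.

**Lemma 5.3.** (i) *As a function of $(u/\eta,\zeta)$, $E$ has a $C$-Lipschitz gradient. Moreover, $\|\nabla_uE\|\le2/(B\eta)$ and $\|\nabla_\zeta E\|\le C\sqrt J$.*

(ii) *If $\|\nabla_\zeta E\|\le0.1$, then either $E\le1-J$, or there is $j\le K$ with*
$$\|u-u_j\|>B\eta\quad\text{and}\quad-0.06\le E+j-1\le0.56.$$

(iii) *We have $E=E^{(k)}$ near $(u,\zeta)$ if $\|\zeta\|>2\vartheta$. The same holds if $\|u-u_{k+1}\|>2B\eta$ and $|\theta_i^\top\zeta|<1/40$ for all $i>k$.*

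*Proof.* (i) Since $\nabla^2_\xi W\succeq-12I$, the objective in (5.2) is strongly convex with modulus $8$. On $\Xi$ we have $\sum_j(\xi_{j-1}-\xi_j)^2\le1$. Hence the Hessian of $W$ in $(u/\eta,\xi)$ is bounded independently of $J$, and $\|\nabla_uW\|\le2/(B\eta)$. The minimizer $\xi$ is therefore Lipschitz in $(u/\eta,\zeta)$, and
$$\nabla_\zeta E_0=20(\zeta-\Theta\xi),\qquad\nabla_uE_0=\nabla_uW.$$

The function $E_0-10\|\zeta\|^2$ has $\zeta$-gradient of norm at most $20\sqrt J$. For $\|\zeta\|\le2\vartheta$ its absolute value is at most $C\vartheta\sqrt J$, with $C$ independent of $C_1$. The product rule now gives (i). For large $C_1$ it also gives
$$\|\nabla_\zeta E\|\ge20\vartheta-C\sqrt J\ge1\qquad\text{when }\|\zeta\|\ge\vartheta.$$

(ii) By the last estimate, $E=E_0$ near the point, and $0\le E-W=\|\nabla_\zeta E\|^2/40<0.001$. If $\xi=e$, then $W=-J$ and the first alternative holds. Otherwise let $j$ be the first index with $\xi_j<1$. We have
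$$\partial_iW=1-4\xi_i+4(1-\xi_{i-1})-4\xi_{i+1}-2\gamma_i(\xi_{i-1}-\xi_i)+2\gamma_{i+1}(\xi_i-\xi_{i+1}). \tag{5.3}$$
The coordinate $\xi_j$ can be increased within $\Xi$, so optimality in (5.2) gives $\partial_jW\ge-0.1$. Hence
$$2\xi_j+4\xi_{j+1}+2\gamma_j(1-\xi_j)\le1.1. \tag{5.4}$$
Thus $\xi_j\le0.55$, $\xi_{j+1}\le0.275$, and $\gamma_j<1$. The last inequality implies $j\le K$ and $\|u-u_j\|>B\eta$.

Suppose that $\xi_{j+1}>0$, and let $i>j$ be the last index with $\xi_i>0$. This coordinate can be decreased, so $\partial_iW\le0.1$. But (5.3) gives $\partial_iW\ge1-1.1+1.8-1.1=0.6$. Therefore $\xi_{j+1}=0$, and
$$W+j-1=\xi_j-2\xi_j^2+\gamma_j(1-\xi_j)^2+\gamma_{j+1}\xi_j^2.$$
This is at least $-0.055$. By (5.4) it is at most $0.55(1-\xi_j)$.

(iii) The first case is immediate. In the second case, consider the minimizer that defines $E^{(k)}$. By (5.3), for $i>k$ the $i$th partial derivative of the objective in (5.2) at this point is at least $1-20\theta_i^\top\zeta>0$. By convexity, the point also minimizes over all of $\Xi$. The hypotheses are open conditions, so the conclusion holds in a neighborhood. □

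We now define the constraints. Let
$$q(u)=\begin{cases}\|u\|^2,&\|u\|\le a,\\2a^2-(2a-\|u\|)_+^2,&\|u\|>a,\end{cases}\qquad Q(u)=\|u\|^2-q(u).$$
Direct computation gives $\|\nabla q\|\le2a$ and $0\le Q\le\|\nabla Q\|^2$. The vector $\nabla Q$ is a nonnegative multiple of $u$. It vanishes for $\|u\|\le a$ and has norm at least $4a$ for $\|u\|\ge2a$.

Let $\Lambda(t)=\sqrt t$ on $[\frac14,4]$, extended by its tangent lines, so that $\frac14\le\Lambda'\le1$. We use (4.1) with
$$h=\Lambda(F-q(u)),\qquad F=1+\tau E(u,z/\eta). \tag{5.5}$$
By Lemma 5.3(i) and $E(0,0)\le1$, the system $c/C_0$ satisfies Assumption 2.1 for some $C_0$ depending only on $m$. At $(0,\eta\Theta e)$ we have $F\le-1$ and $c<0$, so the system is strictly feasible.

Next we define the measure. The compact set
$$Y=\{u+t\bar e:u\in U,\ \|u\|\le2a,\ \tfrac12\le t\le2\}$$
lies in the open set $\{y>0:\|Py\|<3a\}$. Let $\kappa:\Re^m\to[0,1]$ be smooth, compactly supported in this open set, and equal to one near $Y$. Put
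$$d_j(y)=\kappa(y)\big(\eta^2+\|Py-u_j\|^2\big)^{1/2}\in[0,1],\qquad t_j=1-(j-\tfrac34)\tau.$$
Let $\sigma$ be smooth, with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. For $s=t_j+\alpha\tau$, where $1\le j\le K$ and $0\le\alpha\le1$, define
$$g_s(y)=t_j+\tau\Big[0.1\alpha+0.9\,\sigma\Big(\frac{3\alpha-1-d_j(y)}\eta\Big)\Big]. \tag{5.6}$$
For all other $s\ge0$, let $g_s(y)=s$.

For each $y$, the map $s\mapsto g_s(y)$ is an increasing homeomorphism of $[0,\infty)$ that fixes $t_0,\dots,t_K$. Let $\psi(y)$ be the unique $s$ for which
$$G_s(y):=\|y_+\|^2-g_s(y)=0.$$

**Lemma 5.4.** *The function $\psi$ is a $\frac13$-regular measure. For the system (5.5), it has no infeasible $\tau/(B\eta)$-stationary point.*

*Proof.* We have $\|\nabla g_s\|\le C\tau/\eta$ and $\|\nabla^2g_s\|\le Cb\le1$. Also, $g_s$ is constant off the support of $\kappa$. For small $\eta$ it follows that $G_s(y)=G_s(y_+)$, that $\nabla G_s(y)\ge y_+$, and that $\nabla G_s$ is $3$-Lipschitz.

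Since $\{\psi<s\}=\{G_s<0\}$, the function $\psi$ is a measure. Its unique normal at $y$ is $\nabla G_s(y)/\|\nabla G_s(y)\|$ with $s=\psi(y)$, and the radius $\|y\|/3$ is admissible. If $\psi(y)\le\psi(y')=s'$, then
$$\|y_+\|^2\le g_{s'}(y)\le2g_{s'}(y')=2\|y'_+\|^2,$$
because $g_{s'}$ either is constant or has values in an interval of length $\tau$ above $\frac12$. This proves regularity.

Suppose that $x$ is infeasible and that its normal $p\ge0$ satisfies $\|A(x)p\|\le\tau/(B\eta)$. By (4.2),
$$\|Pp\|\le2a+3\tau/(B\eta)<1/\sqrt m.$$
If $c_i(x)\le0$, then $p_i=0$. So (4.3) gives $c(x)>0$ and $h>0$.

Since $\pi\ge1/\sqrt m$, the second block of (4.2) gives $\|\nabla_\zeta E\|\le4\sqrt m/B\le0.1$. The first alternative of Lemma 5.3(ii) would make $h$ negative. Thus, for some $j\le K$,
$$\|u-u_j\|>B\eta,\qquad0.19\le(F-t_j)/\tau\le0.81. \tag{5.7}$$

In particular, $\frac14<F-q<4$. Near $x$ we therefore have $\|c\|^2=F+Q$. With $s=\psi(c(x))$ held fixed,
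$$G_s(c(\cdot))=F+Q-g_s(c(\cdot)). \tag{5.8}$$
Since $\|c(x)\|\le\sqrt m\,h\le2\sqrt m$, the gradient $A(x)\nabla G_s$ of (5.8) has norm at most $C\tau/(B\eta)$. Its $u$-component gives $\|\nabla Q\|\le C\tau/\eta$. Hence $\|u\|<2a$ and $Q\le Cb\tau\le0.04\tau$.

It follows that $c(x)\in Y$, and by (5.7),
$$0.19\le\big(g_s(c(x))-t_j\big)/\tau\le0.85.$$
Thus $s\in(t_j,t_{j-1})$, and the value of $\sigma$ in (5.6) lies in $[0.1,0.95]$. At such arguments $\sigma'\ge\sigma_0$ for an absolute constant $\sigma_0>0$.

Differentiate (5.8) in $u$ along $(u-u_j)/\|u-u_j\|$. The term $F$ contributes at least $-2\tau/(B\eta)$. The term $Q$ contributes a nonnegative amount, because $\|u_j\|\le a$. The last term contributes at least $0.6\sigma_0\tau/\eta$. Hence $0.6\sigma_0\le C/B$, which is false for large $B$. □

**Theorem 5.5.** *For each $m\ge2$ there are positive constants $\epsilon_m,\delta_m,\kappa_m$ with the following property. For every $0<\epsilon\le\epsilon_m$ and every algorithm, there is a strictly feasible system in sufficiently many variables, satisfying Assumption 2.1, such that*

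(i) *some $\frac13$-regular measure has no infeasible $\epsilon$-stationary point;*

(ii) *with probability at least $\frac12$, none of the first $\kappa_m\epsilon^{-(m+1)}$ evaluation points is $\delta_m$-feasible.*

*Proof.* Use the system $c/C_0$ and the measure $y\mapsto\psi(C_0y)$, with $\eta=BC_0\epsilon/b$. Lemma 5.4 gives (i).

Fix a unit vector $v\in U$. Draw the $u_j$ independently and uniformly from the balls in $U$ with radius $a/4$ and centers $(-1)^jav/2$. Consecutive points are then more than $4B\eta$ apart. Independently, draw $\Theta$ from the rotation-invariant distribution.

Consider an auxiliary experiment with a counter $k$, initially zero. When the algorithm asks for $(u,z)$, increase $k$ by one if $\|u-u_{k+1}\|\le2B\eta$. If now $k=K$, stop. Otherwise answer with the system in which $E^{(k)}$ replaces $E$. By the separation of consecutive points, every answered query satisfies $\|u-u_{k+1}\|>2B\eta$ for the updated $k$.

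While the counter equals $k$, the answers do not involve $u_{k+1}$. A fixed point lies within $2B\eta$ of $u_{k+1}$ with probability at most
$$p_0=(8B\eta/a)^{m-1}.$$
Conditionally on the earlier stages, this stage therefore takes more than $1/(2p_0)$ queries with probability at least $\frac12$. For large $K$, comparison with a binomial variable shows that at least $K/4$ stages are this long, with probability at least $\frac34$. In that case the experiment answers the first $T=\lfloor K/(8p_0)\rfloor$ queries, and $T\ge\kappa_m\epsilon^{-(m+1)}$.

A query and its updated counter $k$ are determined by the algorithm's randomness, the $u_j$, and $\theta_1,\dots,\theta_k$. Given these data, each $\theta_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $N-J$. With $\zeta=z/\eta$, Chebyshev's inequality gives
$$\Pr\big(i>k,\ \|\zeta\|\le2\vartheta,\ |\theta_i^\top\zeta|\ge1/40\big)\le6400\,\vartheta^2/(N-J).$$
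Choose $N$ so large that the sum over all $i$ and the first $T$ queries is at most $\frac14$.

By Lemma 5.3(iii), with probability at least $\frac12$ the experiment and the true run coincide for $T$ queries. At each of these queries $E\ge-K$. Hence $F\ge\frac12$ and $\|c_+\|\ge h\ge\frac12$. Take $\delta_m=1/(4C_0)$ and fix the random data by averaging. □

## 6. The overall algorithm.

Either of our algorithms can serve as the first phase of a method for (1.1). The second phase is a standard penalty argument. Suppose that $f\ge f_{\rm low}$ has a Lipschitz gradient and that the first phase has found a $\delta$-feasible point $\bar x$. Starting there, apply steepest descent with an Armijo line search to
$$f(x)+\rho\|c(x)_+\|^2,\qquad\rho=\big(1+f(\bar x)-f_{\rm low}\big)/\delta^2.$$
Descent keeps every iterate $\sqrt2\,\delta$-feasible. The function is bounded below, and its gradient is Lipschitz within unit distance of the level set. After finitely many steps, $\lambda=2\rho c(x)_+\ge0$ therefore satisfies $\|\nabla f(x)+A(x)\lambda\|\le\epsilon$, with $\lambda_i=0$ whenever $c_i(x)\le0$.

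With Algorithm 5.1 as the first phase, there are thus two outcomes. One is an approximate KKT point. The other is a finite set showing that *every* $r$-regular measure has an infeasible $\epsilon$-stationary point.

The results have the following limits.

- The upper bounds count evaluations only, and we have made no numerical experiments. By Theorem 4.2, the exponential dependence on $m$ cannot be avoided.
- The $\ell_1$ and $\ell_\infty$ measures have corners and are not regular in the sense of Definition 2.2.
- For unknown units, the exact exponent in the interval $[m-1,\ m-1+2^{2-m}]$ is not determined here.
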